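# Nearly Instance-Optimal Event-Triggered Gossip for Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered gossip is meant to transmit only when it has to, but its convergence bounds do not compare its traffic with what a given run required. We give a protocol with such a guarantee. The benchmark is a scheduler that knows every node's updates in advance and chooses the times, links and contents of all exchanges. It pays for transmissions, for squared disagreement, and for announcing the course of the network average, a charge that we show cannot be dropped. On every connected $n$-node graph, in every dimension and for every sequence of $T$ updates, our expected cost is within $O(\log n\log T)$ of this benchmark. Each logarithm is necessary up to a $\log\log$ factor, whereas a drift threshold loses $\Omega(\sqrt T)$. A second version matches the scheduler's disagreement within $1+\epsilon$, using polylogarithmically more transmissions. The updates may depend on the protocol's past behavior, so the results apply to nonconvex stochastic gradient descent (SGD).

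## I. Introduction

This section recalls the purpose of event triggering, explains what existing guarantees leave open, and lists our results.

### A. Motivation and Challenges

In gossip-based learning, each node updates its own copy of a model and talks to its neighbors to keep the copies close. Zhai et al. [1] let a node broadcast only after its copy has drifted by a threshold. Their aim is that nodes communicate no more than necessary, and their experiments put this rule near the accuracy–transmission Pareto frontier of the schemes they test. Their analysis bounds the optimization error but does not count transmissions.

A worst-case count would not settle the matter, because the reason to use a trigger is that some runs need far less communication than others. The need depends on where the updates are large, whether they are predictable, and whether they cancel between nearby nodes. A node sees only its own past. We therefore ask: *can nodes that decide locally and online come close, on every run, to the best communication schedule for that run?*

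### B. Related Work

The closest results fall into three groups.

*Event-Triggered Learning and Consensus:* Threshold rules have convergence guarantees for dynamic average consensus [2], [3] and decentralized learning [1], [4], [5]. With a coordinator, their traffic can be bounded by the cumulative loss [6]. Comparisons with other schedules usually assume a specific noise model. Under Brownian noise, a threshold beats periodic sampling for one system [7] but can lose to it in a large network [8].

*Worst-Case Analysis:* Local steps [9] and drift correction [10] reduce communication, and worst-case optimal round complexities are known [11]. In standard gossip SGD analyses, the schedule enters through the mean squared disagreement [9], [12]. We use this error measure.

*Competitive Tracking:* Yi and Zhang [13] compare an online sender with the best offline sender, for one sender, one receiver and a hard error bound. They also allow linear prediction. Tang, Li and Tao [14] study chains and trees that feed one receiver. These are the closest guarantees in kind. We know of no earlier competitive guarantee for gossip on general graphs, where the offline schedule also chooses which links to use.

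We borrow several techniques. Thresholding multiscale coefficients to compete with an oracle is due to Donoho and Johnstone [15], and wavelets are used for online trend estimation in [16]. Routing on a random tree follows [17]–[19]. Appendix B uses the log-determinant argument of online regression [20].

### C. Contributions

The main idea is to split each node's history into time scales. This turns online scheduling into separate one-shot routing problems, each solved with fresh randomness.

- *Near-optimality on every run:* Our protocol is $O(\log n\log T)$-competitive with a clairvoyant scheduler. The ratio does not depend on the spectral gap, the dimension or the data (Theorem 1).
- *The Pareto frontier:* A refinement matches the scheduler's error within $1+\epsilon$, with a polylogarithmic factor in transmissions (Theorem 2).
- *Nonconvex learning:* If some schedule keeps the disagreement small enough for the centralized SGD rate, our protocol attains that rate with nearly the same budget (Theorem 3).
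- *Lower bounds:* Both logarithms are needed up to $\log\log$ factors, and drift thresholds are polynomially worse (Theorem 4).

Section II gives the model and Section III the protocol. Sections IV and V state the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

*Notation:* $C$ and $c$ are positive absolute constants that may change between occurrences, and $\log$ is base 2. A *signal* maps the integers $t\le T$ to $\mathbb R^d$ and is zero for $t\le0$. The norm of a function of time is its $\ell_2$ norm. We write $[v]_r$ for the projection of $v$ onto the centered ball of radius $r$, so that $\|v\|=\|[v]_r\|+\|v-[v]_r\|$. Finally, $K=\lfloor\log T\rfloor+1$ and $\psi(r)=\min\{r,r^2\}$.

## II. System Model

In this section, we describe the learning problem, the admissible schedules and the benchmark.

### A. Network and Learning Objective

A connected undirected graph has $n\ge2$ nodes, and $\mathcal N(i)$ is the neighbor set of node $i$. The nodes minimize $f=\frac1n\sum_if_i$, starting from $x_{i,0}=0$. In iteration $t=1,\dots,T$, where $T\ge2$, node $i$ obtains an update $u_{i,t}\in\mathbb R^d$. For SGD, $u_{i,t}=-\eta g_{i,t-1}$, where $g_{i,t-1}$ is a stochastic gradient at $x_{i,t-1}$. Theorems 1 and 2 allow arbitrary updates. Let $U_i(t)=\sum_{s\le t}u_{i,s}$.

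### B. Schedules and Protocols

A *held signal* with *knots* $1\le s_1<\dots<s_N\le T$ is zero before $s_1$ and affine on each $[s_j,s_{j+1})$, where $s_{N+1}=T+1$. A *schedule* assigns to each link a held signal $\Phi_{ji}=-\Phi_{ij}$, the total amount moved from $j$ to $i$. The models and their total disagreement are

$$x_{i,t}=U_i(t)+\sum_{j\in\mathcal N(i)}\Phi_{ji}(t),\qquad Q=\sum_{t=1}^T\sum_i\|x_{i,t}-\bar x_t\|^2, \tag{1}$$

where $\bar x_t=\frac1n\sum_iU_i(t)$ is the average model. Each knot costs one transmission. A transmission can thus move any vector across a link and also set a flow that continues at no cost.

This class contains:

- gossip with any sequence of symmetric mixing matrices, including full, periodic and randomized gossip;
- exact averaging over a spanning tree;
- drift corrections kept on links and changed at exchanges;
- adding $\sum_jW_{ij}(\hat x_j-\hat x_i)$ in every iteration, for symmetric $W$, broadcast snapshots $\hat x_j$ and any trigger.

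The last item is the average-preserving form of the rule in [1]. The original rule perturbs the average by up to its threshold $\tau_t$ per iteration, which is costly. Dividing the last display in the proof of their Theorem 1 by $\eta T$ gives a term of order $\tau_t^2/\eta^2$, rather than the stated $\tau_t^2/\eta$. We do not use that theorem.

A *protocol* builds a schedule online. Nodes know the graph and $T$, and share a random seed. Each node acts on the seed, its own updates so far, and the messages it has received. An iteration may contain several synchronous slots of neighbor messages. Section IV-D treats the case of one slot. A link gets a knot at $t$ only if a message crosses it in iteration $t$, and the new affine piece is fixed at that moment. We let $M$ count all one-way messages, including relayed ones.

### C. The Clairvoyant Benchmark

A *comparator* is a schedule $\Phi'$ together with a held *reference* signal $z$, both chosen after seeing the whole run. Suppose $\Phi'$ has $M'$ knots and disagreement $Q'$ on the same updates, and $z$ has $N$ knots. Define

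$$M^\star=M'+nN,\qquad Q^\star=Q'+n\sum_{t}\|\bar x_t-z(t)\|^2,\qquad B=M^\star+Q^\star/\tau^2 .$$

The parameter $\tau>0$ says that one transmission is worth $\tau^2$ of disagreement. Let $\mathrm{OPT}$ be the infimum of $B$ over comparators.

The reference charges the comparator for telling the nodes roughly where the average is going. Without this charge, identical updates at all nodes would be free, although the nodes cannot know that they are identical. Theorem 4(d) makes this precise.

With $Z_i=z-\sum_j\Phi'_{ji}$, we have

$$Q^\star=\sum_i\|U_i-Z_i\|^2. \tag{2}$$

Conversely, any held signals $Z_1,\dots,Z_n$ with a common set of $N$ knots come from a comparator with $M^\star\le2nN$. Take $z$ to be their mean and route the differences on a spanning tree. In particular, $\mathrm{OPT}\le2nT$.

## III. Proposed Multiscale Event-Triggered Framework

In this section, we explain why one drift test is insufficient and then present the two algorithms.

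### A. Motivation for Multiscale Triggers

A small error that persists can cost more than a large error that disappears at once. A steady drift needs few messages, however large it is. A trigger should therefore test prediction errors, and it should do so at every time scale.

For a signal $e$, call the intervals $((m-1)2^k,m2^k]$ its *$k$-blocks*, indexed by $m$. Let $J_{k,m}=[m2^k,(m+1)2^k)$ be the corresponding *window*. On $J_{k,m}$, define $P_ke$ as the affine function with the same averages as $e$ on the $k$-blocks numbered $m-q-1$ and $m-q$. The lag is $q=0$, except in Case C of Section IV-D, where $q=1$.

The *details* of $e$ are

$$D_{k,m}e=(P_ke-P_{k+1}e)\big|_{J_{k,m}},\qquad 0\le k<K,\quad 1\le m\le T/2^k .$$

Each detail is an affine function on its window, so two vectors describe it. It is known at time $(m-q)2^k$. For $q=0$ we have $P_0e=e$ and $P_Ke=0$ on $[1,T]$. Hence, with $D_{k,0}e=0$,

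$$e(t)=\sum_{k=0}^{K-1}\big(D_{k,\lfloor t/2^k\rfloor}e\big)(t). \tag{3}$$

### B. Multiscale Event-Triggered Gossip

We use two known facts.

1. There is a random tree $\mathcal T$ on the nodes, each of whose edges has length equal to the graph distance between its ends, such that $\mathbb E\,d_{\mathcal T}(i,j)\le C\log n$ for every link $ij$. Its diameter is at most $Cn$. To obtain it, take the dominating tree of [18], remove its Steiner points with constant distortion [19], and shorten each edge to its graph distance.
2. The nodes have an ordering $v_1,\dots,v_n$ in which consecutive nodes are at distance at most 3 [21].

**Algorithm 1** has one threshold $\theta>0$. At the start of every window $J_{k,m}$, it performs the following steps.

**Step 1: Trigger test.** Node $i$ computes $c_i=D_{k,m}U_i$ and keeps $[c_i]_\theta$. Its excess is $a_i=c_i-[c_i]_\theta$. Zero amounts are never sent, so the network stays silent unless some $\|c_i\|>\theta$.

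**Step 2: Cancellation.** A fresh rooted tree $\mathcal T$ is read from the seed. Let $w_v$ be the length of the edge above $v$. Working from the leaves upward, node $v$ adds $a_v$ to the amounts sent by its children, obtaining $s_v$. It sets aside $p_v=[s_v]_{w_v\theta}$ and sends $o_v=s_v-p_v$ to its parent along a shortest path. The root sets aside everything.

**Step 3: Dispersal.** A carry, initially zero, follows the route $v_1,\dots,v_n,v_n,\dots,v_1$. On its first visit, node $v$ adds $p_v$ to the carry. On each visit, the node then keeps $[\text{carry}]_\theta$ and forwards the rest. Any final remainder $\omega$ is shared equally among all nodes over a spanning tree.

**Step 4: Model update.** Sending an affine function $\phi$ from $j$ to $i$ adds $\phi(t)$ to $\Phi_{ji}(t)$ for $t\in J_{k,m}$ only. We charge a second message when it expires. The models are given by (1).

### C. Local Smoothing

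**Algorithm 2** first replaces each $U_i$ by a held signal $V_i$, without communication. Given $\tau>0$ and $\epsilon\in(0,1]$, set

$$\gamma=\epsilon/C_0,\qquad \ell=\lceil(3+4\ln T)/\gamma\rceil,\qquad \delta=\gamma\tau^2/\ell,$$

where $C_0\ge2$ is a large absolute constant.

Node $i$ divides time into *segments*, each with an affine prediction $p$ and a budget. It outputs $V_i(t)=p(t)$ while the sum of $\|U_i-p\|^2$ over the segment, including time $t$, is within the budget. The first iteration that exceeds the budget completes the segment, and there $V_i(t)=U_i(t)$.

The first segment has $p=0$ and budget $\gamma\tau^2$, and forms the first *phase*. Every later phase has $\ell$ segments of budget $\delta$. In each of these, $p$ is a least-squares affine fit to $U_i$ on the earlier segments of that phase, or zero if there are none.

The nodes run Algorithm 1 on the signals $V_i$, with

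$$\theta=\tau\min\Big\{\frac{\gamma}{K\sqrt{\log n}},\ \frac{\gamma^3}{K^2}\Big\},$$

and use the resulting transfers in (1) with the true signals $U_i$.

## IV. Competitive and Convergence Analysis

In this section, we state the assumptions, the two competitive guarantees and their consequence for learning. We then discuss three special cases.

### A. Assumptions

**Assumption 1 (Fresh Randomness).** The tree of each window is independent of the updates that determine its details. The updates may otherwise depend arbitrarily on the past run.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 3 (Bounded Variance).** Given the past, the $g_{i,t}$ are independent across nodes, have mean $\nabla f_i(x_{i,t})$, and have variance at most $\alpha^2$.

Assumption 1 holds for SGD, since its updates do not read unused parts of the seed. Assumptions 2 and 3 are needed only for Theorem 3. We assume no bound on data heterogeneity.

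### B. Near-Optimality on Every Run

Both guarantees rest on the following inequality, proved in Appendix A.

**Proposition 1.** *Under Assumption 1, Algorithm 1 always satisfies $\|x_{i,t}-\bar x_t\|\le41\theta$. For every comparator,*

$$\mathbb E\Big[M+\frac{Q}{K\theta^2}\Big]\le C\,\mathbb E\Big[M^\star K\log n+\sum_{i,k,m}\psi\Big(\frac{\|D_{k,m}(U_i-Z_i)\|}{\theta}\Big)\Big]. \tag{4}$$

**Theorem 1.** *Under Assumption 1, on every connected graph, Algorithm 1 with $\theta=\tau/\sqrt K$ satisfies*

$$\mathbb E\big[M+Q/\tau^2\big]\le C\log n\,\log T\cdot\mathbb E[\mathrm{OPT}].$$

The next theorem, proved in Appendix B, moves all logarithmic factors out of the disagreement.

**Theorem 2.** *Under Assumption 1, Algorithm 2 satisfies, for every comparator,*

$$\mathbb E[Q]\le\mathbb E\big[(1+\epsilon)Q^\star+\epsilon\tau^2M^\star\big],\qquad \mathbb E[M]\le\rho_\epsilon\,\mathbb E\big[M^\star+Q^\star/\tau^2\big],$$

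*where $\rho_\epsilon=C(\log n\log T+\epsilon^{-4}\log^3T)$.*

### C. Ergodic Convergence Result

Let

$$A=\frac{2\Delta}{\eta T}+\frac{L\eta\alpha^2}{n},$$

the usual bound for centralized SGD with batch size $n$. Disagreement adds $L^2\mathbb E[Q]/(nT)$ to this bound. The next theorem, proved in Appendix C, compares us with any schedule for which this addition is at most $A$. The schedule is not charged for a reference.

**Theorem 3.** *Let Assumptions 1–3 hold, let $1/T\le L\eta\le1/2$, and fix a budget $R\ge nL\eta T$. Run SGD with Algorithm 2, using $\epsilon=1$ and $\tau^2=nTA/(L^2R)$. Suppose that either*

*(a) some schedule chosen in hindsight has $\mathbb E[M']\le R$ and $L^2\mathbb E[Q']/(nT)\le A$, or*

*(b) $R\ge n^2L\eta T$.*

*Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le30A,\qquad \mathbb E[M]\le14\rho_1R .$$

Part (a) is the instance-dependent statement. Part (b) shows that, for fixed $n$ and $\eta=\Theta(T^{-1/2})$, the required budget never exceeds the familiar order $\sqrt T$.

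### D. Discussion

**Case A (matching a given operating point).** Fix the updates and a comparator with $M^\star,Q^\star>0$. With $\tau^2=Q^\star/M^\star$, Theorem 2 gives

$$\mathbb E[Q]\le(1+2\epsilon)Q^\star,\qquad \mathbb E[M]\le2\rho_\epsilon M^\star .$$

Sweeping the single parameter $\tau$ therefore traces the clairvoyant Pareto frontier up to these factors.

**Case B (steady drifts and uneven noise).** Let $u_{i,t}$ be an arbitrary fixed vector $\beta_i$ plus martingale noise of variance at most $\sigma_i^2$. Take $Z_i(t)=t\beta_i$ for $t\ge1$, so that $M^\star\le2n$. Details annihilate constants and depend on $O(2^k)$ iterations, so $\mathbb E\|D_{k,m}(U_i-Z_i)\|\le C2^k\sigma_i$. With $\theta=\tau/\sqrt K$, (4) gives

$$\mathbb E\big[M+Q/\tau^2\big]\le C\Big(nK\log n+K^{3/2}\,\frac T\tau\sum_i\sigma_i\Big).$$

Neither the drifts nor the topology appear. The protocol achieves this without knowing the $\beta_i$ or the $\sigma_i$.

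**Case C (one hop per iteration).** Steps 2 and 3 take at most $Cn$ slots. If a slot lasts a whole iteration, let $2^{k_0}$ be the first power of two exceeding this duration. Use lag $q=1$ and only the scales $k\ge k_0$, so that each window is routed during the preceding one. Appendix A shows that Theorem 1 then holds with the extra term

$$Cn^2\tau^{-2}\,\mathbb E\sum_{i,t}\|u_{i,t}\|^2 .$$

For SGD, the extra disagreement is of second order in $\eta$, as is the disagreement of ordinary gossip.

## V. Lower Bounds and Comparison with Other Schemes

In this section, we show which losses cannot be avoided. A protocol has *ratio* $\rho$ if $\mathbb E[M+Q/\tau^2]\le\rho\,\mathrm{OPT}$ for every fixed sequence of updates. The following bounds, proved in Appendix D, hold already for $d=1$ and allow messages of any size.

**Theorem 4.**

*(a) On every connected graph, for $T\ge81$, every protocol has $\rho\ge c\log T/\log\log T$.*

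*(b) There are arbitrarily large graphs on which every protocol has $\rho\ge c\log n/\log\log n$, for every $T$.*

*(c) Suppose a protocol first transmits in the first iteration in which some node has drifted from its initial model by at least $\tau_t$, for any prescribed thresholds $\tau_t\ge0$. Then $\rho\ge\sqrt T/2$.*

*(d) For every protocol with finite ratio and every $N\le T$, there is an input with $\mathbb E[M]\ge nN/8$ in which all nodes receive identical updates, only $N$ of them nonzero.*

Part (c) covers the average-preserving form of the rule in [1], with constant or decaying thresholds. A protocol whose timing ignores the data has infinite ratio, since it either transmits on the zero input or never transmits.

In part (d), the empty schedule has $M'=Q'=0$, and an exact reference has $N$ knots. The charge of $n$ per reference knot therefore reflects a cost that every competitive protocol can be forced to pay.

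## VI. Conclusions

Local online decisions can come within logarithmic factors of the best gossip schedule for the run at hand. Prediction tests at all time scales achieve this, and a prescribed drift threshold does not.

The comparator replays the same updates, so the results concern the scheduling of gossip. They do not compare different optimizers, such as mini-batch methods that freeze the local models. Our protocol also uses a known graph, a shared seed and relaying, which [1] does not need. It remains open whether the best ratio is closer to $\log n\log T$ or to $\log n+\log T$.

## References

[1] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed event-triggered communication for dynamic average consensus in networked systems," *Automatica*, 2015.

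[3] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, 2019.

[4] N. Singh, D. Data, J. George, and S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized optimization," *IEEE Trans. Autom. Control*, 2023.

[5] K. S. Tharakan and C. Fischione, "A unified framework for fair and personalized decentralized learning under communication constraints," arXiv:2608.26493, 2026.

[6] M. Kamp et al., "Efficient decentralized deep learning by dynamic model averaging," *ECML PKDD*, 2018.

[7] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE CDC*, 2002.

[8] D. Meister, F. Aurzada, M. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Anal. Hybrid Syst.*, 2024.

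[9] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[11] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[12] L. Kong, T. Lin, A. Koloskova, M. Jaggi, and S. Stich, "Consensus control for decentralized deep learning," *ICML*, 2021.

[13] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, 2012.

[14] M. Tang, F. Li, and Y. Tao, "Distributed online tracking," *SIGMOD*, 2015.

[15] D. Donoho and I. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, 1994.

[16] D. Baby and Y.-X. Wang, "Adaptive online estimation of piecewise polynomial trends," *NeurIPS*, 2020.

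[17] B. Awerbuch and Y. Azar, "Buy-at-bulk network design," *FOCS*, 1997.

[18] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[19] A. Gupta, "Steiner points in tree metrics don't (really) help," *SODA*, 2001.

[20] K. Azoury and M. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, 2001.

[21] M. Sekanina, "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, 1960.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, 1963.

## Appendix A: Proofs of Proposition 1 and Theorem 1

**Step 1: Properties of the details.** Call $S_{k,m}=((m-7)2^k,m2^k]$ the *support* of window $(k,m)$. For $q\in\{0,1\}$, the detail $D_{k,m}e$ depends linearly on the averages of $e$ over the seven $k$-blocks in $S_{k,m}$. It vanishes if $e$ is affine on $S_{k,m}$. Each time lies in at most seven supports per scale, so

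$$\text{a held signal with $N$ knots has at most $7KN$ nonzero details.} \tag{5}$$

Each value of $P_ke$ has the form $(1+\xi)a-\xi a'$, with block averages $a,a'$ and $0\le\xi\le5/2$. Each value of $D_{k,m}e$ therefore has norm at most 12 times the largest norm among the seven averages. We claim that

$$\sum_{k,m}\|D_{k,m}e\|^2\le C\|e\|^2. \tag{6}$$

Extend $e$ by zero after $T$, and let $\Pi_j$ average over $j$-blocks. The functions $e_j=\Pi_je-\Pi_{j+1}e$ for $j<K$, together with $e_K=\Pi_Ke$, are orthogonal and sum to $e$.

If $j<k$, all $k$-block averages of $e_j$ vanish, so $D_{k,m}e_j=0$. If $j\ge k$, then $e_j$ is constant on $j$-blocks, and only supports meeting at least two $j$-blocks contribute. Each $j$-block meets at most 12 such supports. Hence $\sum_m\|D_{k,m}e_j\|^2\le C2^{k-j}\|e_j\|^2$, and

$$\Big(\sum_m\|D_{k,m}e\|^2\Big)^{1/2}\le C\sum_{j\ge k}2^{(k-j)/2}\|e_j\| .$$

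Young's convolution inequality gives (6).

**Step 2: The claim for one window.** Fix the details $c_i$ and rescale so that $\theta=1$. Let $y_i$ be the amount held by node $i$ after dispersal. Define

$$\mathrm{cost}=\#\{\text{messages in cancellation and dispersal}\}+\sum_i\|y_i-\bar y\|^2 .$$

Let $F$ be a set of links, and let $b_1,\dots,b_n$ be affine functions on the window. Call $(F,b)$ *admissible* if $\sum_{i\in X}b_i=0$ for every node set $X$ that no link of $F$ leaves. Put $\Psi=\sum_i\psi(\|c_i-b_i\|)$. We show that every admissible pair satisfies

$$\mathbb E_{\mathcal T}[\mathrm{cost}]\le C\min\{\,n\log n,\ |F|\log n+\Psi\,\}. \tag{7}$$

At a node not touched by $F$, we have $b_i=0$. Both $\|a_i\|=(\|c_i\|-1)_+$ and $\|[c_i]_1\|^2$ are then at most $\psi(\|c_i\|)$. At each of the at most $2|F|$ other nodes,

$$\|a_i-b_i\|\le\|c_i-b_i\|+1\le\psi(\|c_i-b_i\|)+2 .$$

Therefore

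$$\sum_i\|a_i-b_i\|\le4|F|+\Psi,\qquad \sum_i\|[c_i]_1\|^2\le2|F|+\Psi. \tag{8}$$

**Step 3: Cancellation.** Let $X_v$ be the subtree rooted at $v$. Call $v$ *cut* if a link of $F$ leaves $X_v$. The root is not cut. The edge above a cut node lies on the tree path between the ends of some link in $F$, so

$$W:=\sum_{v\text{ cut}}w_v\le\sum_{ij\in F}d_{\mathcal T}(i,j),\qquad \mathbb E[W]\le C|F|\log n. \tag{9}$$

Write $b(X)=\sum_{i\in X}b_i$ and $r_v=\|o_v-b(X_v)\|$, with $o_v=0$ at the root. The triangle inequality gives

$$\|s_v-b(X_v)\|\le\|a_v-b_v\|+\sum_{u\text{ child of }v}r_u .$$

If $v$ is not cut, then $b(X_v)=0$, and $r_v+\|p_v\|=\|s_v\|$ equals the left side. If $v$ is cut, then $\|p_v\|\le w_v$, so $r_v+\|p_v\|$ exceeds the left side by at most $2w_v$. When we sum over $v$, the terms $r_v$ cancel. By (8),

$$\sum_v\|p_v\|\le\mu:=4|F|+\Psi+2W .$$

Node $v$ uses its $w_v$ messages only if $\|p_v\|=w_v$. Cancellation therefore uses at most $\mu$ messages.

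**Step 4: Dispersal.** Let $h_i$ and $h_i'$ be the two amounts kept by node $i$ during dispersal. Each reduces the norm of the carry by its own norm, so $\sum_i(\|h_i\|+\|h_i'\|)\le\mu$. A node forwards only after keeping an amount of norm 1, and forwarding takes at most three messages.

Nothing is added on the return trip. If $\omega\ne0$, all $n$ return visits must therefore have kept norm 1, so $n\le\mu$. Sharing $\omega$ takes $n-1$ messages. In total, dispersal uses at most $4\mu$ messages.

The final holdings are

$$y_i=[c_i]_1+h_i+h_i'+\omega/n, \tag{10}$$

where the first three terms have norm at most 1. With (8), this gives

$$\sum_i\|y_i-\bar y\|^2\le\sum_i\|y_i-\omega/n\|^2\le3(2|F|+\Psi+\mu)\le6\mu .$$

Thus $\mathrm{cost}\le11\mu$, and (9) gives the second bound in (7).

For the first bound, (10) and a direct count give $\mathrm{cost}\le\sum_vw_v+16n$. Apply (9) with $F$ a spanning tree, for which every non-root node is cut. This gives $\mathbb E\sum_vw_v\le Cn\log n$.

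**Step 5: Summing over windows.** Restore $\theta$, keeping each window's cost in rescaled units. By (1) and (3), $x_{i,t}$ is the sum of the holdings $y_i(t)$ of the at most $K$ windows containing $t$. Cauchy–Schwarz and the charge for expiry give

$$M+\frac{Q}{K\theta^2}\le2\sum_{k,m}\mathrm{cost}_{k,m}.$$

By Assumption 1, we may condition on the details of a window and apply (7), with the infimum over admissible pairs on its right side. This infimum is a function of the details alone. We may therefore bound it separately in each run, using a comparator chosen in hindsight.

At most $7KN$ supports contain a knot of $z$. For those windows, use the bound $Cn\log n$. For any other window, let $F$ consist of the links on which $\Phi'$ has a knot in $S_{k,m}$, and set

$$b_i=D_{k,m}Z_i=-\sum_jD_{k,m}\Phi'_{ji}.$$

The summands are antisymmetric and vanish outside $F$, so $(F,b)$ is admissible. The sizes $|F|$ add up to at most $7KM'$. This proves (4).

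An affine function $\phi$ on $2^k$ consecutive integers satisfies $\max_t\|\phi(t)\|\le2\cdot2^{-k/2}\|\phi\|$. By (10), $\|y_i-\bar y\|\le6\theta$. Hence $\|x_{i,t}-\bar x_t\|\le12\theta\sum_k2^{-k/2}\le41\theta$, which completes Proposition 1.

**Step 6: Theorem 1 and Case C.** By $\psi(r)\le r^2$, (6) and (2), the sum in (4) is at most $CQ^\star/\theta^2$. Setting $\theta^2=\tau^2/K$ proves Theorem 1.

In Case C, the same bounds apply to the scales $k\ge k_0$. We now charge each transfer three messages, for sending, activation and expiry. The model $x_{i,t}$ contains the additional term $U_i(t)-P_{k_0}U_i(t)$. Since $P_{k_0}$ reproduces constants, this term has norm at most

$$6\sum_{t-4\cdot2^{k_0}<s\le t}\|u_{i,s}\| .$$

Its squares therefore sum to at most $Cn^2\sum_{i,t}\|u_{i,t}\|^2$. ∎

## Appendix B: Proof of Theorem 2

**Step 1: One phase.** Consider a phase other than the first, at node $i$. Let $R_j$ be the least squared error of an affine fit to $U_i$ on its first $j$ completed segments. Let $H_j=\sum_t(1,t)^{\mathsf T}(1,t)$, summed over these segments. For $j\ge2$, we have $\det H_j=\sum_{s<t}(t-s)^2\in[1,T^4]$.

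Fix $j\ge3$. Write $\|\cdot\|_{\rm old}$ and $\|\cdot\|_{\rm new}$ for the norms on the first $j-1$ segments and on segment $j$. Both eigenvalues of $H_{j-1}^{-1}H_j$ are at least 1. With $\kappa_j=\det H_j/\det H_{j-1}$, every affine $\phi$ therefore satisfies

$$\|\phi\|_{\rm new}^2\le(\kappa_j-1)\|\phi\|_{\rm old}^2 .$$

Let $p$ be the prediction used in segment $j$, and let $p+\phi$ be the next least-squares fit. Orthogonality of the old residual gives

$$R_j-R_{j-1}=\|\phi\|_{\rm old}^2+\|U_i-p-\phi\|_{\rm new}^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\delta<\|U_i-p\|_{\rm new}^2\le\kappa_j(R_j-R_{j-1}).$$

Using $1/\kappa\ge1-\ln\kappa$ and summing, we obtain

$$R_j\ge\delta\,(j-2-4\ln T). \tag{11}$$

This is also true, trivially, for $j\le2$.

**Step 2: All phases.** Let $Z_i$ have $N_i$ knots, and put $Q_i=\|U_i-Z_i\|^2$. Then $\sum_iN_i\le2M^\star$ and $\sum_iQ_i=Q^\star$. In every phase, the squared error of $V_i$ is at most $\gamma\tau^2$. Call a phase *clean* if it contains no knot of $Z_i$. At most $N_i$ phases are not clean.

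In a clean first phase, $Z_i=0=p$. The error of $V_i$ is then at most that of $Z_i$, and the latter exceeds $\gamma\tau^2$ if the phase is completed.

In a clean later phase with $j$ completed segments, the error of $V_i$ is at most $(j+1)\delta$. By (11), it exceeds the error of $Z_i$ by at most $(3+4\ln T)\delta\le\gamma^2\tau^2$. If this phase is completed, (11) also shows that $Z_i$ has error at least $\gamma\tau^2/2$ in it.

The number of completed phases is thus at most $N_i+2Q_i/(\gamma\tau^2)$. The number of later phases begun is no larger. Hence

$$\|U_i-V_i\|^2\le(1+2\gamma)Q_i+2\gamma\tau^2N_i .$$

Each segment creates at most two knots, and an uncompleted first segment creates none. Summing over nodes gives

$$\sum_i\|U_i-V_i\|^2\le Q^\star+4\gamma\tau^2B,\qquad \sum_i\#\mathrm{knots}(V_i)\le CK\gamma^{-2}B. \tag{12}$$

**Step 3: Routing the smoothed signals.** By (5) and (12), the signals $V_i-Z_i$ have at most $CK^2\gamma^{-2}B$ nonzero details in total. By (2) and (12), $\sum_i\|V_i-Z_i\|^2\le8\tau^2B$. Cauchy–Schwarz and (6) give

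$$\sum_{i,k,m}\|D_{k,m}(V_i-Z_i)\|\le CK\tau B/\gamma .$$

Let $\tilde Q$ be the disagreement of the signals $V_i+\sum_j\Phi_{ji}$. Apply (4) to the input $V$, using $\psi(r)\le r$:

$$\mathbb E\Big[M+\frac{\tilde Q}{K\theta^2}\Big]\le C\Big(K\log n+\frac{K\tau}{\gamma\theta}\Big)\mathbb E[B].$$

The choice of $\theta$ gives $\mathbb E[\tilde Q]\le C\gamma^2\tau^2\,\mathbb E[B]$. It also gives the bound on $\mathbb E[M]$, because $2K^2\gamma^{-2}\sqrt{\log n}\le K\log n+K^3\gamma^{-4}$.

Subtracting the network average does not increase a sum of squared norms. Hence

$$Q\le(1+\gamma)\sum_i\|U_i-V_i\|^2+(1+1/\gamma)\,\tilde Q .$$

With (12), this yields $\mathbb E[Q]\le\mathbb E[Q^\star+C\gamma\tau^2B]$. Taking $C_0\ge C$ finishes the proof. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Descent.** Let $h_t=\frac1n\sum_i\nabla f_i(x_{i,t})$, and define

$$\mathcal G=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad \mathcal H=\frac1T\sum_{t=0}^{T-1}\mathbb E\|h_t\|^2,\qquad \mathcal Q=\frac{L^2\,\mathbb E[Q]}{nT}.$$

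Transfers preserve the average, so $\bar x_{t+1}=\bar x_t-\frac\eta n\sum_ig_{i,t}$. Given the past, smoothness bounds the expected change in $f$ by

$$-\frac\eta2\|\nabla f(\bar x_t)\|^2-\frac\eta2(1-L\eta)\|h_t\|^2+\frac\eta2\|\nabla f(\bar x_t)-h_t\|^2+\frac{L\eta^2\alpha^2}{2n}.$$

Also, $\|\nabla f(\bar x_t)-h_t\|^2\le\frac{L^2}n\sum_i\|x_{i,t}-\bar x_t\|^2$. Summing gives $\mathcal G+\mathcal H/2\le A+\mathcal Q$. All these quantities are finite, since Proposition 1 and the segment budgets bound $Q$ deterministically.

For a comparator, put $b=\mathbb E[B]/R$. Theorem 2 gives

$$\mathcal Q\le2Ab,\qquad \mathcal G+\mathcal H/2\le A(1+2b),\qquad \mathbb E[M]\le\rho_1bR. \tag{13}$$

It remains to find a comparator with $b\le14$.

**Step 2: Motion of the average.** For $0<\nu\le1/4$, let $H=\lceil\nu/(L\eta)\rceil$ and $s(t)=H\lfloor t/H\rfloor$. Then $L\eta(H-1)\le\nu$ and $T/H\le L\eta T/\nu$. The difference $\bar x_t-\bar x_{s(t)}$ consists of at most $H-1$ steps. Splitting them into martingale noise and means, and using (13), we get

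$$\mathcal Z:=\frac{L^2}T\sum_{t=1}^T\mathbb E\|\bar x_t-\bar x_{s(t)}\|^2\le2\nu A+2\nu^2\mathcal H\le A\Big(\frac34+\frac b2\Big). \tag{14}$$

**Step 3: Part (a).** Take $\nu=1/4$, the given schedule, and $z(t)=\bar x_{s(t)}$. The reference has at most $4L\eta T\le4R/n$ knots. Thus $b\le2+4+\mathcal Z/A$, which is finite. By (14), $b\le13.5$.

**Step 4: Part (b).** Take $\nu=1/(4n)$. For $t\ge1$ and $s=s(t)$, set

$$Z_i(t)=U_i(s)-\eta(t-s)\nabla f_i(\bar x_s).$$

By Section II-C, these signals come from a comparator with $M^\star\le2n(T/H+1)\le9R$. Moreover,

$$U_i(t)-Z_i(t)=-\eta\sum_{r=s}^{t-1}\big(g_{i,r}-\nabla f_i(\bar x_s)\big).$$

Splitting off the noise again and using smoothness gives

$$\frac{L^2\,\mathbb E[Q^\star]}{nT}\le2\nu L\eta\alpha^2+2\nu^2(\mathcal Q+\mathcal Z)\le\frac A2+\frac{\mathcal Q+\mathcal Z}{32}.$$

In particular, $b$ is finite. By (13) and (14), $b\le9.5+(0.75+2.5b)/32$, so $b\le11$. ∎

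## Appendix D: Proof of Theorem 4

Rescale so that $\tau=1$, and include any private randomness in the seed. A protocol with finite ratio almost surely sends nothing on the zero input.

**Step 1: Part (a).** Let $m\ge3$ be the largest integer with $m^{m+1}\le T$. Put $t_j=m^j$ and $\delta_j=(mt_j^3)^{-1/2}$, and draw independent uniform signs $s_j$. For a fixed link $ab$, let

$$U_a(t)=-U_b(t)=\sum_{j=1}^ms_j\delta_j(t-t_j)_+,$$

and let all other inputs be zero.

One knot cancels the affine function $\sum_js_j\delta_j(t-t_j)$. This leaves $\pm\sum_js_j\delta_j(t_j-t)_+$ at the two nodes. With $z=0$, we get

$$\mathbb E[\mathrm{OPT}]\le1+\tfrac23\sum_j\delta_j^2t_j^3\le2 .$$

Fix the seed and $s_1,\dots,s_{j-1}$. The runs with $s_j=\pm1$ agree up to time $t_j$. Suppose neither sends a message during $(t_j,t_{j+1}]$. Their values of $x_{a,t}$ then differ by $2\delta_j(t-t_j)$ on this interval. Their disagreements there add up to at least

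$$2\delta_j^2\sum_{l=1}^{(m-1)t_j}l^2\ge\frac{2(m-1)^3}{3m}\ge1 .$$

If either run sends a message, their costs again add up to at least 1. Each of the $m$ intervals thus has expected cost at least $1/2$, and $\rho\ge m/4$.

**Step 2: Part (b).** By [22], for each $k$ there is a connected $4k$-regular graph with girth at least $2k+2$ and $n\le(4k)^{Ck}$ nodes. For this graph, $k\ge c\log n/\log\log n$.

Fix a seed for which the zero input is silent. Consider the *solo run* in which the only nonzero update is $\pm k$, at node $v$ in iteration $T$. Order its messages by slot. Let $S_v^\pm$ be the subgraph formed by $v$ and the links carrying the first $k$ messages, or all messages if there are fewer. This subgraph is connected, because any other node is silent until it receives a message.

Call an ordered adjacent pair $(a,b)$ *good* if the link $ab$ lies in neither $S_a^+$ nor $S_b^-$. At most $2kn$ of the $4kn$ ordered pairs are not good. For a good pair, the two subgraphs have no common node, since otherwise they would form a cycle of length at most $2k+1$ with $ab$.

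Now give $+k$ to $a$ and $-k$ to $b$ in iteration $T$, so that $\mathrm{OPT}\le1$. Suppose the pair is good and this run uses fewer than $k$ messages. By induction over slots, it is the union of the two solo runs. Indeed, after each slot both solo runs have used fewer than $k$ messages. They are thus still inside their disjoint subgraphs, and each node sees only what it sees in its own solo run or in the zero run.

The amount $k$ therefore stays on at most $k$ nodes, while the average is zero. This gives $Q\ge k$. Every good pair thus costs at least $k$. Averaging over pairs and seeds gives $\rho\ge k/2$.

**Step 3: Part (c).** Let $\sigma=\min_t\tau_t$, attained at $t_0$. If $\sigma=0$, the protocol transmits on the zero input and its ratio is infinite. Otherwise, fix a link $ab$ and consider two inputs.

If $U_a=-U_b$ equals $\sigma$ at $t_0$ and zero elsewhere, the protocol transmits, while $\mathrm{OPT}\le2\sigma^2$. If $U_a=-U_b=\sigma/2$ on $[1,T]$, it never transmits and pays $T\sigma^2/2$, while $\mathrm{OPT}\le1$. Multiplying the two ratios gives $\rho^2\ge T/4$.

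**Step 4: Part (d).** In each of the first $N$ iterations, give all nodes the same update $\pm\Lambda$, with independent uniform signs. Fix $t\le N$, the earlier signs and a node $i$. Let $\mathcal I$ be the set of seeds for which $i$ neither sends nor receives in iteration $t$, under both signs.

Consider the hybrid input that gives $+\Lambda$ to $i$ and $-\Lambda$ to the others in iteration $t$. On $\mathcal I$, induction over slots shows that node $i$ is again isolated in that iteration. Its model is therefore the same as under the all-plus input, although the two network averages differ by at least $\Lambda$. One of these two runs has $Q\ge\Lambda^2/4$.

Since $\mathrm{OPT}\le2nT$ for every input, $\Pr(\mathcal I)\,\Lambda^2/4\le4\rho nT$. For large $\Lambda$, this gives $\Pr(\mathcal I)\le1/2$. Node $i$ then takes part in a message with probability at least $1/4$. Each message involves two nodes, so each of the $N$ iterations uses at least $n/8$ messages in expectation. Some fixed sequence of signs attains the resulting total of $nN/8$. ∎
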